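# The Limits of Instance-Optimal Sample Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one procedure enlarge a sample from a discrete distribution as well as a procedure that knows the distribution up to relabeling? Axelrod, Garg, Sharan, and Valiant [AGSV20] asked this when they introduced sample amplification. We answer their question up to logarithmic factors. Suppose that the informed procedure can add $m=n^\alpha$ observations to a sample of size $n$. For $\alpha>1/8$, the number that a single procedure can add for all such distributions is

$$\widetilde\Theta\left(\min\{m^{4/3}n^{-1/6},\ m,\ n^{5/6}\}\right),$$

and this is achieved in nearly linear time. For $\alpha<1/8$, no single procedure can add even one observation. Thus instance optimality is possible exactly when $1/2\le\alpha\le5/6$.

The upper bound shares with Feldman, Kale, Majid, and Talwar [FKMT26] the idea that an amplifier can be turned into an estimator. We apply it to the unknown informed amplifier, and deduce that a held-out Good–Turing estimator is accurate enough to replace it.

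## 1 Introduction

A sample amplifier receives $n$ independent observations from an unknown distribution and returns a longer sequence that is close in total variation to an independent sample. For distributions on $d$ symbols, it can add $\Theta(n/\sqrt d)$ observations by copying some of its input and shuffling, and this is optimal in the worst case [AGSV20].

On a particular distribution, copying can be far from optimal. Suppose that half of the mass lies on one symbol and the rest is spread very thinly. A copy of a rare symbol is detected immediately, whereas many copies of the common symbol go unnoticed. Examples of this kind led [AGSV20] to suggest amplifiers based on Good–Turing estimation, and to pose the following problem:

> *Is there one amplifier that, on every discrete distribution, performs nearly as well as the best amplifier that knows the distribution up to relabeling?*

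### 1.1 Our Results

We consider finitely supported distributions on $\mathbb N$, with no bound on the support size. An amplifier *adds $u$ observations* if it is a randomized map $\mathsf{Amp}:\mathbb N^n\to\mathbb N^{n+u}$. Its *error* on $D$ is $\mathrm{TV}(\mathsf{Amp}(D^n),D^{n+u})$.

An *oracle amplifier* for $D$ has error at most $1/3$ on every relabeling of $D$ by a permutation of $\mathbb N$. Let $m^*(D)$ be the largest number of observations that an oracle amplifier can add, possibly infinite. Let $U(n,m)$ be the largest number that a single amplifier can add with error at most $1/3$ on every $D$ with $m^*(D)\ge m$. Instance optimality asks for $U(n,m)\approx m$. Define

$$g(n,m)=\min\{m^{4/3}n^{-1/6},\ m,\ n^{5/6}\}.$$

**Theorem 1.1 (Upper bound).** There is an absolute constant $C$ such that, for every $m\ge1$, an explicit amplifier adds $\lfloor g(n,m)/\log^Cn\rfloor$ observations with error $o(1)$ on every $D$ with $m^*(D)\ge m$. It depends only on $n$ and $m$ and uses $\widetilde O(n)$ operations.

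For example, let $D$ be uniform on $n/\log^2n$ symbols. The worst-case bound allows $\widetilde O(\sqrt n)$ new observations, whereas Theorem 1.1 adds $\widetilde\Omega(n^{5/6})$. All three terms in $g$ are necessary.

**Theorem 1.2 (Lower bound).** If $1\le m=o(n^{1/8})$, then $U(n,m)=0$ for large $n$. If $m=\lceil n^\alpha\rceil$ for a fixed $\alpha\ge1/8$, then $U(n,m)=\widetilde O(g(n,m))$.

The first statement already holds for the relabelings of two distributions.

### 1.2 Related Work

**Sample amplification.** Axelrod, Garg, Han, Sharan, and Valiant [AGHSV24] construct amplifiers from estimators with small $\chi^2$ error, and prove lower bounds by comparing Bayes risks at two sample sizes. Lemma 3.2 is a version of their construction, and Lemma 5.2 is related to their lower bounds. Bansal, Caro, and Mahajan [BCM26] prove lower bounds for structured classes. These works study the worst case over a known class.

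**From amplification to estimation.** Feldman, Kale, Majid, and Talwar [FKMT26] estimate probabilities of data-dependent events by giving amplified observations to multiplicative weights. Lemma 5.2 resembles their comparison of a potential on fresh and amplified observations. We follow them in analyzing one inserted observation at a time and in averaging over sample sizes. We do not need their reverse-order recursion, since the posterior over relabelings supplies the weights.

**Competitive estimation.** Learning against an oracle that knows $D$ up to relabeling is studied in [OS15, VV16, HNSW25]. The last of these obtains relative entropy regret $\widetilde O(n^{-2/3})$. The underlying count of $n^{1/3}$ distinguishable probabilities appears in [ADO12] and explains our threshold $n^{5/6}$. Our estimator is a binned, held-out form of Good–Turing estimation [Goo53, JM85]. Claim 5.6 is a simple instance of the approximate independence of permutation mixtures [HN24], and Section 6.1 uses moment matching as in [RRSS09, Val11].

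## 2 Technical Overview

Given an estimate $q$ of $D$, we can hide about $\sqrt{n/\chi^2(q\|D)}$ draws from $q$ among $n$ observations. An oracle amplifier need not work this way. Our main task is to show that its existence implies that a simple estimate is accurate.

**Turning an amplifier into an estimator.** Run multiplicative weights over the relabelings of $D$, multiplying each weight by the likelihood of each observation. The potential is the log of the normalized weight of the true labeling. If the prediction error in relative entropy is $\rho/n$, then $m$ fresh observations raise the potential by about $m\rho/n$. Amplified observations contain no new information and are unlikely to raise it by more than a constant.

The gap must therefore be hidden by the fluctuations of the potential. We show that its variance is $\widetilde O(\rho)$, which gives $\rho=\widetilde O(n^2/m^2)$. This is the accuracy needed to add about $m$ observations. To achieve it without knowing $D$, we group symbols into $\widetilde O(n^{1/3})$ cells by their counts and estimate the mass of each cell. This cost is affordable when $m\le n^{5/6}$.

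**Choosing what to copy.** For $m\ll\sqrt n$, most of the mass may lie on unseen symbols, and the amplifier must decide which observed symbols can absorb extra copies. Let $w_k$ be roughly the number of observations whose symbol occurs at least $k$ times. For $k=2,3$, making $w_k/\sqrt{w_{k-1}}$ copies of such symbols is always safe. If $w_3\gtrsim m^2$, one of these two choices gives $m^{4/3}n^{-1/6}$ copies. If $w_3\ll m^2$, the oracle must be copying symbols seen once, and we show that we can do the same.

**The obstruction.** Two distributions with indistinguishable collision statistics can require different choices. In one, symbols seen once are safe to copy, but many symbols seen twice are too rare to appear a third time. In the other, symbols seen twice are safe to copy, but almost all symbols seen once are too rare to appear again.

## 3 Preliminaries

### 3.1 Notation and Collision Statistics

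Logarithms are natural, $n$ is sufficiently large, and $\widetilde O$ hides powers of $\log n$. *With high probability* means with probability $1-o(1)$, uniformly in $D$. Sums over symbols range over the support of $D$.

The *rate* of $x$ is $\lambda_x=nD(x)$, and $N_x$ is its count in a sample. The *profile* of a sample is the multiset of its positive counts. We write

$$p(k;a)=e^{-a}a^k/k!,\qquad \ell(a,b)=a\log(a/b)-a+b.$$

We use the standard facts $\ell(a,b)\ge(\sqrt a-\sqrt b)^2$ and $p(k;a)=p(k;k)e^{-\ell(k,a)}$, where $p(k;k)=\Theta((k+1)^{-1/2})$. For a set $A$, define

$$F_k(A)=\sum_{x\in A}\mathbf 1\{N_x\ge k\},\qquad R_k(A)=\sum_{j\ge k}F_j(A),\qquad W_k(A)=\sum_{x\in A}N_x\mathbf 1\{N_x\ge k\},$$

$$w_k(A)=\sum_{x\in A}\min\{\lambda_x,\lambda_x^k\},\qquad \phi_k(A)=\sum_{x\in A}p(k;\lambda_x).$$

We omit $A$ when it is the whole support. For every $k$, the sample size equals

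$$F_1+\dots+F_{k-1}+R_k.\tag{1}$$

**Fact 3.1.** Let $k\in\{2,3,4\}$, and let the sample size be between $n/3$ and $2n$. Then $\mathbb EW_k(A)=\Theta(w_k(A))$, and each of $F_k(A),R_k(A),W_k(A)$ has variance $O(w_k(A))$. One more observation changes their means by $O(w_k(A)/n)$.

*Proof.* An observation of $x\in A$ is counted by $W_k(A)$ with probability $\Theta(\min\{1,\lambda_x^{k-1}\})$. Deleting an observation changes each statistic by at most $k$, and changes none unless that observation is counted by $W_k(A)$. This proves the claims about means. The variance bounds follow from the Efron–Stein inequality [BLM13]. ∎

### 3.2 Amplification by Insertion

**Lemma 3.2.** Let $q,q'$ be distributions. Take $v$ independent observations from $D$, and insert $u$ independent draws from $q$, one at a time, at uniformly random positions. The total variation distance of the result from $D^{v+u}$ is at most

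$$u\left(\mathrm{TV}(q,q')+\sqrt{\chi^2(q'\|D)/v}\right).$$

*Proof.* Inserting one draw from $q'$ into $j\ge v$ observations gives the likelihood ratio $\frac1{j+1}\sum_iq'(Z_i)/D(Z_i)$ relative to $D^{j+1}$. Its variance is $\chi^2(q'\|D)/(j+1)$. Using $q$ instead costs $\mathrm{TV}(q,q')$, and the errors of the $u$ steps add. ∎

We always compute $q$ from the other $n-v$ observations and return those unchanged. If the bound in Lemma 3.2 is $o(1)$ with high probability over $q$, the amplifier has error $o(1)$.

### 3.3 Symmetric Amplifiers

Fix a very large $M$ such that $[M]$ contains the supports under consideration. Given an oracle amplifier, shuffle its input, relabel the input by a uniform permutation of $[M]$, and undo the relabeling on the output. The result is still an oracle amplifier. We call it *symmetric*. It has three properties.

* **(S1)** With high probability, it outputs no unobserved symbol of $\operatorname{supp}D$. Indeed, the failure probability is at most $(n+u)|\operatorname{supp}D|/(M-n)$.
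* **(S2)** Given the input counts, the law of the output counts is invariant under permuting observed symbols with equal input counts.
* **(S3)** For a label-invariant event about the input and output counts, its conditional probability depends only on the input profile.

**Lemma 3.3 (Regular runs).** Let a symmetric oracle amplifier add $u\le n$ observations. Fix $O(1)$ statistics of the form $F_k(A)$ or $R_k(A)$ with $k\in\{2,3,4\}$. Give each a tolerance $\tau$ such that

$$\sqrt{w_k(A)}+uw_k(A)/n=o(\tau).$$

With probability at least $2/3-o(1)$, the run is *regular*: the output contains only symbols of the input, and each statistic changes by less than its tolerance.

*Proof.* By Fact 3.1, under both $D^n$ and $D^{n+u}$, each statistic is with high probability within $\tau/3$ of its mean under $D^n$. With probability at least $2/3-o(1)$, the output has all these properties and is supported on $\operatorname{supp}D$. Now apply (S1). ∎

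The next lemma says that an amplifier cannot avoid rare symbols when it increases counts. We prove it in Appendix A.

**Lemma 3.4 (Promotion).** Let $k\in\{1,2\}$ and $0<a\le1$. Suppose that the rates in $A$ are at most $1$ and at most every other positive rate, and that

$$\phi_k(A)\ge\max\{a\phi_k,\log^3n\},\qquad \phi_{k+1}(A)\le a\phi_{k+1}/\log n.$$

In a run of a symmetric amplifier, let $P$ contain the symbols whose count rises from $k$ to more than $k$. Let $Q$ contain those whose count falls from more than $k$ to at most $k$. With high probability,

$$|P|\ge\max\{|Q|,a^{-1}\log^3n\}\quad\Longrightarrow\quad |P\cap A|-|Q\cap A|\ge a|P|/4.$$

## 4 A Simple Amplifier Using Collisions

Throughout this section, $n^{1/8}\le m\le\sqrt n$ and $L=\log^4n$.

**Algorithm 1 (Collision amplifier).**

1. Compute the counts $N_x$ in the first $\lfloor n/2\rfloor$ observations.
2. Set $\theta_2=m^{4/3}n^{1/3}$ and $\theta_3=m^2/L^2$.
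3. If $W_2\ge\theta_2$, set $k=2$. Otherwise, set $k=3$ if $W_3\ge\theta_3$, and $k=1$ if not.
4. Insert $u$ draws from $q(x)=N_x\mathbf 1\{N_x\ge k\}/W_k$ into the remaining observations.

**Theorem 4.1.** If $m^*(D)\ge m$ and $u\le m^{4/3}n^{-1/6}/\log^Cn$ for a sufficiently large constant $C$, then Algorithm 1 has error $o(1)$.

The oracle enters only through the following lemma.

**Lemma 4.2.** If $m^*(D)\ge m$ and $w_3\le m^2/L$, then some set $B$ of $\widetilde O(n^2/m^2)$ symbols has $D(B)\ge1-L/m$.

*Proof of Theorem 4.1.* We show that, with high probability, the cost per insertion in Lemma 3.2 is $\widetilde O(n^{1/6}m^{-4/3})$. By Fact 3.1, with high probability $W_j<\theta_j$ implies $w_j=O(\theta_j)$, for $j=2,3$.

For $j=2,3$, we have $N^2\mathbf 1\{N\ge j\}\le2N(N-1)\cdots(N-j+1)$. Hence $\mathbb E[N_x^2\mathbf 1\{N_x\ge j\}]=O(\min\{\lambda_x^2,\lambda_x^j\})$. By Markov's inequality, when $k\ge2$ the cost is with high probability

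$$O\left(\frac1{W_k}\sqrt{\sum_x\frac{N_x^2\mathbf 1\{N_x\ge k\}}{\lambda_x}}\right)=\widetilde O\left(\frac{\sqrt{w_{k-1}}}{W_k}\right).$$

This is $\widetilde O(\sqrt n/\theta_2)$ for $k=2$ and $\widetilde O(\sqrt{\theta_2}/\theta_3)$ for $k=3$. Both are as required.

When $k=1$, we may assume $w_3\le m^2/L$ and take $B$ from Lemma 4.2. The empirical distribution $q$ satisfies

$$\mathbb Eq(B^c)\le L/m,\qquad \mathbb E\sum_{x\in B}q(x)^2/D(x)\le1+3|B|/n.$$

Apply Lemma 3.2 with $q'=q(\cdot\mid B)$. With high probability, the cost is $\widetilde O(1/m+1/\sqrt n+\sqrt{|B|}/n)=\widetilde O(1/m)$. This suffices because $m\le\sqrt n$. ∎

*Proof of Lemma 4.2.* Fix a symmetric oracle amplifier that adds $m$ observations.

**A set of rare symbols.** Let $s=\lceil Ln^2/m^2\rceil$, and let $T_j$ be the mass outside the $js$ most likely symbols. Suppose for contradiction that $T_j>L/m$ for all $j\le\lceil\log_2n\rceil$. Then some such $j\ge1$ has $T_j>T_{j-1}/2$. Let $A$ be the corresponding tail and put $\mu=D(A)=T_j$. Each symbol of $A$ has probability at most $(T_{j-1}-T_j)/s\le\mu/s$. Its rate is therefore at most $1$, and

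$$w_2(A)\le\mu^2m^2/L.\tag{2}$$

**The input has many collisions.** We claim that $w_2\ge m^2/\log n$. Otherwise, Lemma 3.3 applies to $R_2$ with tolerance $m$. But $F_1$ does not increase in a regular run, so (1) forces $R_2$ to increase by at least $m$.

Since $w_2\le w_3+2e\phi_2$, we obtain $\phi_2=\Omega(m^2/\log n)$. Also, $\phi_1(A)\ge n\mu/e$ and $\phi_1\le n$. Together with (2), these bounds verify the hypotheses of Lemma 3.4 for $k=1$ and $a=\mu/3$.

**The oracle repeats too many rare symbols.** Apply Lemma 3.3 to $R_3$ with tolerance $m/2$ and to $F_2(A)$ with tolerance $\mu m/24$. Both are admissible, by the assumption on $w_3$, by (2), and because $m\le\sqrt n$.

In a regular run, (1) shows that $F_2$ increases by at least $m/2$. Thus $|P|\ge|Q|+m/2$. Except with probability $o(1)$, Lemma 3.4 then shows that $F_2(A)$ increases by at least $\mu m/24$. This contradicts regularity. ∎

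## 5 Amplification from Held-Out Good–Turing Estimation

Put $\varepsilon=1/\log n$ and $t_0=1-3\varepsilon$. Two counts are in the same *bin* if they have the same value of $\lfloor\sqrt{k}\log n\rfloor$.

**Algorithm 2 (Good–Turing amplifier).**

1. Reserve two blocks of $v=\lfloor\varepsilon n\rfloor$ observations.
2. Compute the counts $N_x$ in the first $\mathrm{Poi}(t_0n)$ remaining observations, using all of them if there are too few.
3. Partition the symbols with $N_x\ge2$ into cells according to their bins.
4. For $x$ in a cell $G$, set $\widetilde q(x)=\widehat D(G)/|G|$, where $\widehat D$ is the empirical distribution of the first block. Set $\widetilde q=0$ elsewhere.
5. Normalize $\widetilde q$ to a distribution $q$, chosen arbitrarily if $\widetilde q=0$. Insert $u$ draws from $q$ into the second block.

**Theorem 5.1.** There are constants $c,C\ge1$ such that Algorithm 2 has error $o(1)$ whenever $\sqrt n\log^cn\le m\le n^{5/6}$, $m^*(D)\ge m$, and $u\le m/\log^Cn$.

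### 5.1 The Potential Argument

A *sample at time $t$* has independent counts $N_x\sim\mathrm{Poi}(t\lambda_x)$. Suppose that an amplifier adds $m$ observations with error at most $1/3$, where $\sqrt n\log n\le m\le n$. Set

$$t_1=1+\frac m{3n},\qquad t_2=1+\frac{2m}{3n}.$$

From a sample at time $t_1$, keep $n$ observations, amplify, and keep $\mathrm{Poi}(t_2n)$ outputs. Both truncations are possible with high probability. The result is therefore within distance $1/3+o(1)$ of a sample at time $t_2$.

Now let $\Lambda$ be a random rate vector with finitely many possible values, which are positive on a finite set $H$ and agree outside $H$. Let $N$ be the counts on $H$ at time $t$. Define

$$\Phi_t(\Lambda,N)=\log\frac{\mathbb P_t(\Lambda\mid N)}{\mathbb P(\Lambda)},\qquad \widehat\Lambda_x=\mathbb E_t[\Lambda_x\mid N],\qquad \rho(t)=\sum_{x\in H}\mathbb E\,\ell(\Lambda_x,\widehat\Lambda_x).$$

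Write $I(t)$ and $\sigma(t)^2$ for the mean and variance of the potential $\Phi_t$. Thus $I(t)$ is the mutual information between $\Lambda$ and $N$. The derivative formula for Poisson channels [GSV08, AW12] states that

$$I'(t)=\rho(t).\tag{3}$$

Indeed, $\Phi_t$ jumps by $\log(\Lambda_x/\widehat\Lambda_x)$ at each arrival of $x$, and has drift $\sum_x(\widehat\Lambda_x-\Lambda_x)$ between arrivals. Since conditional means minimize the loss $\ell$, the function $\rho$ is nonincreasing.

**Lemma 5.2.** Let $\sqrt n\log n\le m\le n$. If one amplifier adds $m$ observations with error at most $1/3$ for every value of $\Lambda$, then

$$\frac m{3n}\rho(t_2)\le10\sigma(t_1)+10\sigma(t_2)+5.$$

*Proof.* Let $N$ be the counts at time $t_1$ and $N'$ the amplified counts. Given $N$, the vectors $N'$ and $\Lambda$ are independent. Hence

$$\mathbb E\,e^{\Phi_{t_2}(\Lambda,N')-\Phi_{t_1}(\Lambda,N)}=\mathbb E\sum_z\mathbb P_{t_2}(\Lambda=z\mid N')=1.$$

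The potential therefore increases by more than $5$ with probability at most $e^{-5}$. By Chebyshev's inequality, its initial value is at most $I(t_1)+10\sigma(t_1)$ with probability at least $0.99$. Its final value is at least $I(t_2)-10\sigma(t_2)$ with probability at least $0.99-1/3-o(1)$. These bounds hold simultaneously with positive probability, and (3) completes the proof. ∎

### 5.2 Accuracy of the Estimator

We derive two consequences of oracle amplification. The first concerns the missing mass.

**Lemma 5.3.** Let $\psi(t)=\sum_x\lambda_xe^{-t\lambda_x}$. If $\sqrt n\log n\le m\le\varepsilon n$ and $m^*(D)\ge m$, then $\psi(t_0)=O(n^2/m^2)$.

For the second, let $H=\{x:1<\lambda_x\le n^{2/3}\}$. For a sample at time $t$, define

$$r(t)=\min_b\sum_{x\in H}\mathbb E\,\ell(\lambda_x,b(N_x)),$$

where $b$ takes values in $[1,n]$. Let $\bar r(t)$ be the same minimum over functions that are constant on bins.

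**Lemma 5.4.** If $\sqrt n\log n\le m\le n^{5/6}$ and $m^*(D)\ge m$, then $\bar r(t_0)=\widetilde O(n^2/m^2)$.

*Proof of Theorem 5.1.* Put $d=n^2/m^2\ge n^{1/3}$. Up to an event of probability $o(1)$, the counts in Algorithm 2 form a sample at time $t_0$. There are $\widetilde O(n^{1/3})$ cells, since at most $n^{1/3}$ counts exceed $n^{2/3}$. Define

$$X=\sum_x\lambda_x\mathbf 1\{N_x\le1\},\qquad Y=\sum_{x:\lambda_x\le1}\frac{\mathbf 1\{N_x\ge2\}}{\lambda_x},\qquad Z=\sum_{x\in H}\ell(\lambda_x,b(N_x)),$$

where $b$ attains $\bar r(t_0)$. Splitting the rates at $4\log n$ gives $\mathbb EX=\widetilde O(\psi(t_0)+1)$. Also, $\mathbb EY\le\sum_{\lambda_x\le1}\lambda_x\le e\psi(t_0)$. By Lemmas 5.3 and 5.4, $X+Y+Z=\widetilde O(d)$ with high probability.

With high probability, every symbol also satisfies $|\sqrt{N_x}-\sqrt{t_0\lambda_x}|=O(\sqrt{\log n})$. For the at most $n$ rates above $1$, this follows from Chernoff's bound. For the others, sum the bound $\mathbb P(N_x\ge k)\le\lambda_x/k!$. Consequently, the values $\sqrt{\lambda_x}$ in a cell $G$ differ by $O(\sqrt{\log n})$, and its largest rate $\kappa_G$ satisfies

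$$\kappa_G=O(\log n)\max\{1,\lambda_x\}\qquad\text{for all }x\in G.\tag{4}$$

Condition on counts with these properties. Let $\beta_G$ be the average rate in $G$, and put $E=\sum_x(\widetilde q(x)-D(x))^2/D(x)$. Averaging over the first block gives

$$n\,\mathbb E[E]\le X+\sum_G\sum_{x\in G}\frac{(\beta_G-\lambda_x)^2}{\lambda_x}+\frac nv\sum_G\frac1{|G|}\sum_{x\in G}\frac{\beta_G}{\lambda_x}.\tag{5}$$

By (4), the last term is $\widetilde O(n^{1/3}+Y)$. In the middle term, rates at most $1$ contribute $\widetilde O(Y)$, and the other rates contribute at most

$$O(\log n)\sum_G\sum_{x\in G}\frac{(\beta_G-\lambda_x)^2}{\kappa_G}.$$

Let $b_G$ be the value of $b$ on the bin of $G$, clipped to the range of rates in $G$. Since $\beta_G$ minimizes the sum of squares,

$$\sum_{x\in G}\frac{(\beta_G-\lambda_x)^2}{\kappa_G}\le4\sum_{x\in G}\bigl(\sqrt{b_G}-\sqrt{\lambda_x}\bigr)^2.$$

A summand on the right is at most $\ell(\lambda_x,b(N_x))$ if $x\in H$. Each other summand is $O(\log n)$, and there are at most $n^{1/3}+Y$ of these over all cells. Thus (5) is $\widetilde O(d)$.

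It follows that $E=\widetilde O(n/m^2)$ with high probability. For large $c$, this is at most $1/4$. Cauchy–Schwarz gives $|\sum_x\widetilde q(x)-1|\le\sqrt E$, and therefore $\chi^2(q\|D)\le16E$. By Lemma 3.2, each insertion costs $\widetilde O(1/m)$. ∎

*Proof of Theorem 1.1.* For $m<n^{1/8}$, there is nothing to prove. Theorems 4.1 and 5.1 cover their respective ranges. Between these ranges, replace $m$ by $\lfloor\sqrt n\rfloor$. Above them, replace it by $\lfloor n^{5/6}\rfloor$. Both algorithms use only counting, sampling, and shuffling. ∎

### 5.3 From the Oracle to an Estimator

*Proof of Lemma 5.3.* At time $t$, the mean of $F_1$ has derivative $\psi(t)$, and its variance is at most $t\psi(t)$. By (S1), with high probability the amplifier does not increase $F_1$. Chebyshev's inequality, as in Lemma 5.2, gives

$$\frac m{3n}\psi(t_2)=O\bigl(\sqrt{\psi(t_1)}\bigr).$$

Between times $t_0$ and $t_2$, terms of $\psi$ with $\lambda_x\le4\log n$ change by a constant factor. The other terms sum to at most $1$. Thus $\psi(t_1)\le\psi(t_0)=O(\psi(t_2)+1)$, and the claim follows. ∎

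For Lemma 5.4, let $\Lambda$ be obtained by permuting the rates in $H$ uniformly. Then $\rho(t)\le r(t)$. We prove the following two claims in Appendix A.

**Claim 5.5.** For $t_0\le s\le t\le1+2\varepsilon$, we have $r(s)\le\bar r(s)\le O(\log n)\,r(t)+1$.

**Claim 5.6.** For $1\le t\le1+\varepsilon$, we have $r(t+\varepsilon)\le\rho(t)+O(n^{1/3}\log^2n)$.

*Proof of Lemma 5.4.* By symmetry, the conditional law of $\Phi_t$ given $\Lambda$ does not depend on $\Lambda$. For independent $N_x\sim\mathrm{Poi}(a_x)$, the Poisson Poincaré inequality [BLM13] states that

$$\operatorname{Var}f(N)\le\sum_xa_x\,\mathbb E\bigl(f(N+e_x)-f(N)\bigr)^2.$$

Applying it conditionally on $\Lambda$ gives

$$\sigma(t)^2\le t\sum_{x\in H}\mathbb E\left[\Lambda_x\log^2\frac{\Lambda_x}{\widehat\Lambda_x}\right]\le t(2+\log n)\rho(t).$$

For the last step, take $z=\log(\Lambda_x/\widehat\Lambda_x)\le\log n$ in the inequality $z-1+e^{-z}\ge z^2/(2+\max\{z,0\})$.

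Put $d=n^2/m^2\ge n^{1/3}$. Claims 5.5 and 5.6 give

$$\rho(t_1)\le r(t_1)=\widetilde O\bigl(r(t_2+\varepsilon)+1\bigr)=\widetilde O(\rho(t_2)+d).$$

Lemma 5.2 now gives $\rho(t_2)=\widetilde O\bigl(\sqrt{d(\rho(t_2)+d)}\bigr)$. Hence $\rho(t_2)=\widetilde O(d)$. Applying the two claims again, with $s=t_0$, proves the lemma. ∎

## 6 Lower Bounds

The class $\{D:m^*(D)\ge m\}$ is closed under relabeling, so we may take any amplifier for it to be symmetric. Since outputs can be discarded, ruling out one value of $u$ rules out all larger values.

### 6.1 Few New Observations: Matching Collision Statistics

Write $\Sigma_i(D)=\sum_x\lambda_x^i$. We prove the following standard consequence of moment matching in Appendix A.

**Lemma 6.1.** Suppose that $D_1,D_2$ each have $O(1)$ distinct positive rates, all $o(1)$. If $\sup_i|\Sigma_i(D_1)-\Sigma_i(D_2)|=o(1)$, then the profiles of samples of size $n$ have total variation distance $o(1)$.

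In both constructions below, $D_j$ has $\Theta(n)$ *middle* symbols with rates $\Theta(\lambda)$, where $\lambda=o(1)$ and $n\lambda^3/m^2\to\infty$. The remaining mass is uniform on a set $A_j$. We take $|A_1|=\Theta(n/\lambda^2)$ and $|A_2|=n^3$.

**Construction 1 ($m=o(n^{1/8})$).** Choose $\lambda$ so that also $n\lambda^4\to0$. Give $D_2$ exactly $n$ middle symbols of rate $\lambda$. Give $D_1$ exactly $\lfloor n/1000\rfloor$ middle symbols of rate $10\lambda$. Choose $|A_1|$ so that $\sum_{x\in A_1}\lambda_x^2=0.9n\lambda^2+o(1)$.

The second and third power sums then agree up to $o(1)$, and all higher ones are $o(1)$.

**Construction 2 ($m=\lceil n^\alpha\rceil$, $1/8\le\alpha<1/2$).** Set $\lambda=(m^2\log n/n)^{1/3}$, and fix a constant $h\ge2$ with $n\lambda^{h+2}\to0$. Give $D_1$ exactly $n$ middle symbols of each rate $\lambda,2\lambda,\dots,h\lambda$. Take $|A_1|=\lceil n/(c\lambda^2)\rceil$ for a small constant $c>0$. Solve the Vandermonde system

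$$\sum_{j=1}^hz_jj^i=\lambda^{-i}\sum_{x\in A_1}\lambda_x^i,\qquad i=2,\dots,h+1.$$

Each right-hand side is at most $cn$, so $|z_j|\le n/2$ for sufficiently small $c$. Give $D_2$ exactly $n+\lfloor z_j\rfloor$ middle symbols of rate $j\lambda$.

The power sums of order at most $h+1$ agree up to $o(1)$, and all higher ones are $o(1)$.

**Lemma 6.2.** In both constructions, $m^*(D_1)\ge m$ and $m^*(D_2)\ge m$. However, no amplifier adding $u$ observations is an oracle amplifier for both distributions, where $u=1$ in Construction 1 and $u=\lceil(1+\sqrt n\lambda^2)\log^4n\rceil$ in Construction 2.

*Proof.* **The two oracles.** For $D_1$, let $q$ be the empirical distribution of half the sample. Then $\mathbb E\chi^2(q\|D_1)=O(\lambda^{-2})$. For $D_2$, let $q$ be uniform on the symbols repeated in half the sample. With high probability, there are $\Omega(n\lambda^2)$ of them and all are middle symbols, so $\chi^2(q\|D_2)=O(\lambda^{-3})$. In both cases, Lemma 3.2 adds $m$ observations with error $o(1)$.

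Suppose now that one symmetric amplifier works for both distributions. Let $\mathcal E$ be the event that it outputs only symbols of its input, repeats no symbol of input count one, and increases $F_3$ by at least $u/2$. By (S3) and Lemma 6.1, the probabilities of $\mathcal E$ under $D_1$ and $D_2$ differ by $o(1)$.

**The event is likely under $D_2$.** We have $w_2(A_2)\le1/n$ and $w_4=O(n\lambda^4)+o(1)$. Apply Lemma 3.3 to $F_2(A_2)$ with tolerance $1$ and to $R_4$ with tolerance $u/2$.

With high probability, the input has $F_2(A_2)=0$, and a $1-o(1)$ fraction of its symbols of count one lie in $A_2$. By (S2), the probability that a run is regular and repeats a symbol of input count one is $o(1)$. In every other regular run, neither $F_1$ nor $F_2$ increases. Equation (1) then forces $F_3$ to increase by at least $u/2$. Hence $\mathbb P_{D_2}(\mathcal E)\ge2/3-o(1)$.

**The event is unlikely under $D_1$.** Here $w_3(A_1)=O(n\lambda^4)$. Define $P,Q$ as in Lemma 3.4 with $k=2$. On $\mathcal E$, we have $|P|\ge|Q|+u/2$.

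In Construction 2, $\phi_2(A_1)/\phi_2\ge a$ for a constant $a>0$, while $\phi_3(A_1)/\phi_3=O(\lambda)$. By Lemma 3.4, except with probability $o(1)$, the event $\mathcal E$ implies that $F_3(A_1)$ increases by at least $au/8$. This is an admissible tolerance in Lemma 3.3. Hence $\mathbb P_{D_1}(\mathcal E)\le1/3+o(1)$.

In Construction 1, Fact 3.1 shows that a $0.9+o(1)$ fraction of the symbols of count two lie in $A_1$, with high probability. By (S2), the output has $F_3(A_1)>0$ with probability at least $0.9\,\mathbb P_{D_1}(\mathcal E)-o(1)$. This event has probability $o(1)$ under $D_1^{n+1}$. Hence $\mathbb P_{D_1}(\mathcal E)\le10/27+o(1)$.

Both bounds contradict the bound under $D_2$. ∎

### 6.2 Many New Observations: Separated Probabilities

**Lemma 6.3.** For every $m$, we have $U(n,m)<\lceil n^{5/6}\log n\rceil$.

*Proof.* Let $h=\lfloor(n/\log^2n)^{1/3}\rfloor$ and $a_j=\gamma j^2$ for $j\le2h$. Choose $\gamma=\Theta(\log^2n)$ so that $\sum_ja_j=n$. For independent uniform signs $\xi_1,\dots,\xi_h$, set

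$$\Lambda_{2i-1}=a_{2i-1}+\xi_i\sqrt{a_{2i-1}},\qquad \Lambda_{2i}=a_{2i}-\xi_i\sqrt{a_{2i-1}}.$$

The square roots of the rates are $\Omega(\log n)$ apart. With high probability, sorting the counts therefore lets an oracle recover the distribution exactly. Thus $m^*=\infty$ for every choice of signs.

At any time $t\in[1,2]$, the $h$ pairs are independent. Within a pair, the two signs give laws at relative entropy $O(1)$, and values of $\sqrt{\Lambda_{2i-1}}$ that differ by $\Omega(1)$. The two-point testing bound gives $\rho(t)=\Omega(h)$.

Each pair contributes $O(1)$ to $\sigma(t)^2$, because $z\log^2z$ is bounded on $[0,1]$. By Lemma 5.2, adding $u\in[\sqrt n\log n,n]$ observations requires $uh/n=O(\sqrt h)$. This gives $u=O(n^{5/6}\log^{1/3}n)$. ∎

### 6.3 Proof of Theorem 1.2

Lemma 6.2 proves the first statement and the case $\alpha<1/2$, since $\sqrt n\lambda^2=\widetilde O(m^{4/3}n^{-1/6})$. Lemma 6.3 proves the case $\alpha\ge5/6$.

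For $1/2\le\alpha<5/6$, let $\mu=n/(m^2\log n)$. Put mass $1-\mu$ on one symbol and spread the rest over $n^3$ others. Inserting $m$ copies of the most frequent symbol has error $o(1)$, by Lemma 3.2. Thus $m^*(D)\ge m$. On the other hand, $\psi(t_0)=\Omega(n\mu)$, and Lemma 5.3 rules out adding $\lceil m\log n\rceil$ observations. ∎

## 7 Open Questions

Can the logarithmic loss be reduced to a constant when $1/2<\alpha<5/6$? This may require an amplifier that reserves no observations.

Our comparison also uses that an oracle cannot guess unseen labels. On a small known domain it can, and the corresponding function $U(n,m)$ remains to be determined.

## A Deferred Proofs

*Proof of Lemma 3.4.* Let $\theta$ separate the rates in $A$ from the other positive rates. For $j\ge1$,

$$(j+1)\phi_{j+1}(A)\le\theta\phi_j(A),\qquad (j+1)\phi_{j+1}(A^c)\ge\theta\phi_j(A^c).$$

Thus $\phi_j(A)/\phi_j$ is nonincreasing, and it is at most $a/\log n$ for every $j>k$.

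Let $f_j(A)$ count the symbols of $A$ with input count $j$. With high probability, no symbol of $A$ has count above $\log n$, since $\sum_{x\in A}\mathbb P(N_x\ge j)\le n/j!$. Also, with high probability, for every $1\le j\le\log n$,

$$|f_j(A)-\phi_j(A)|\le\phi_j(A)/20+O(\log n),$$

and likewise for $f_j$. To see this, apply Chernoff's bound to independent Poisson counts, with failure probability $n^{-2}$. Conditioning their sum to equal $n$ multiplies this probability by $O(\sqrt n)$. It follows that

$$f_k(A)\ge0.8af_k,\qquad f_j(A)\le\frac{2a}{\log n}f_j+O(\log n)\quad(j>k).$$

Condition on such input counts and on how many symbols of each count belong to $P$ and $Q$. By (S2), these subsets are uniform within each count class. Suppose that $|P|\ge\max\{|Q|,a^{-1}\log^3n\}$. Then $|P\cap A|$ is hypergeometric with mean at least $0.8a|P|$, so it is at least $a|P|/2$ with high probability. Moreover,

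$$\mathbb E|Q\cap A|\le\frac{2a|Q|}{\log n}+O(\log^2n)=o(a|P|).$$

Markov's inequality completes the proof. ∎

*Proof of Claim 5.5.* The map $\tau(j)=\lfloor jt/s\rfloor$ is injective. We first show that, if $j,k$ lie in the same bin and $p(k;s\lambda)\ge n^{-5}$, then

$$p(k;s\lambda)\le O(\log n)\,p(\tau(j);t\lambda).\tag{6}$$

Put $y=kt/s$, $y'=\tau(j)$, and $a=t\lambda$. Since $\ell(k,s\lambda)\le5\log n$,

$$\ell(y,a)=\frac ts\ell(k,s\lambda)\le\ell(k,s\lambda)+O(1),\qquad |\sqrt y-\sqrt a|=O(\sqrt{\log n}).$$

If $k=0$, then $y'=y$. Otherwise, convexity gives $\ell(y',a)-\ell(y,a)\le(y'-y)\log(y'/a)$. There are two cases.

* If $k\le(\log^2n)/5$, the bin is a singleton. Then $-1<y'-y\le0$ and $a/y'=O(\log n)$, so the increase is at most $\log\log n+O(1)$.
* For larger $k$, we have $|y'-y|=O(\sqrt k/\log n)$ and $|\log(y'/a)|=O(\sqrt{(\log n)/k})$, so the increase is $o(1)$.

Since $y'+1=\Theta(k+1)$, this proves (6).

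Let $b$ attain $r(t)$. For each bin, choose a uniform member $j$ and use $b(\tau(j))$ throughout that bin. By (6) and injectivity of $\tau$, the terms with $p(k;s\lambda_x)\ge n^{-5}$ have expected total loss $O(\log n)r(t)$. For each $x\in H$, the remaining counts have total probability $O(n^{-4})$. There are at most $n$ symbols and each loss is at most $n\log n$, so these terms contribute at most $1$. ∎

*Proof of Claim 5.6.* Write $H=\{1,\dots,h\}$, and let $\pi$ be the random permutation. The counts are independent given $\Lambda$, so

$$\Delta(t):=\sum_{j=1}^hI(\Lambda_j;N_j)-I(t)=\sum_{j=1}^hI(N_j;N_1,\dots,N_{j-1})\ge0.$$

The $j$th term on the right is at most $I(N_j;\pi(1),\dots,\pi(j-1))$. Put $p_x=p(\cdot\,;t\lambda_x)$ and $\bar p=h^{-1}\sum_{x\in H}p_x$. Given these $j-1$ values of $\pi$, the law of $N_j$ is the average of $p_x$ over a uniformly random subset of size $h-j+1$.

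Bounding relative entropy by $\chi^2$, and using the variance bound for sampling without replacement, the $j$th term is at most

$$\frac1{h-j+1}\sum_k\frac{h^{-1}\sum_{x\in H}p_x(k)^2}{\bar p(k)}\le\frac1{h-j+1}\sum_k\max_{x\in H}p_x(k).$$

For $t\le2$, the last sum is $O(n^{1/3})$. Indeed, each term is $O((k+1)^{-1/2})$, and the terms with $k\ge2n^{2/3}$ are bounded by $p(k;2n^{2/3})$. Hence $\Delta(t)=O(n^{1/3}\log n)$.

By (3), applied also to each coordinate, $\Delta'=r-\rho$. Since $r$ and $\rho$ are nonincreasing,

$$\varepsilon\bigl(r(t+\varepsilon)-\rho(t)\bigr)\le\Delta(t+\varepsilon)-\Delta(t)=O(n^{1/3}\log n).$$

Dividing by $\varepsilon$ proves the claim. ∎

*Proof of Lemma 6.1.* It suffices to compare profiles at time $2$, from which a profile of size $n$ can be subsampled with high probability.

For each distinct rate, the number of observed symbols is binomial with success probability $o(1)$. Since $\mathrm{TV}(\mathrm{Bin}(s,z),\mathrm{Poi}(sz))\le z$ [BH84], we may replace these numbers by Poisson variables at total cost $o(1)$. The numbers of symbols of counts $k=1,2,\dots$ are then independent Poisson variables, with means

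$$\sum_xp(k;2\lambda_x)=\sum_{i\ge k}\frac{(-1)^{i-k}2^i}{k!(i-k)!}\Sigma_i(D).$$

The total variation distance between two such vectors is at most the sum of the absolute differences of their means. This sum is at most

$$\sum_{i\ge1}\frac{4^i}{i!}\,|\Sigma_i(D_1)-\Sigma_i(D_2)|=o(1).$$

This proves the lemma. ∎
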